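# On the Universality of Compositions of a Single Random Fixed-Size Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated compositions of one small network can approximate every continuous function, but the known constructions set the weights of that network by hand. We show that the weights need not be chosen at all. With high probability, a sufficiently wide residual tanh or sigmoid block $g$ with random, untrained weights is universal: the functions $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1$, with $\mathcal L_1,\mathcal L_2$ affine, are dense in $C([0,1]^d)$. One draw of one finite block serves all targets and all accuracies. The same holds for a random autonomous neural ODE. For every smooth nonpolynomial activation, universality holds on an open set of weights. The error in these results decays logarithmically in $r$. We also obtain the optimal error $O(r^{-1/d})$ on Lipschitz functions for random sine blocks with a small linear term, and for an open set of stacked blocks with any smooth nonpolynomial activation.

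## 1 Introduction

A looped network applies the same block many times, so that depth costs no parameters. Zhang, Lu and Zhao (2023) showed that such a network can approximate any $f\in C([0,1]^d)$ with error $O(\omega_f(r^{-1/d}))$ after $r$ compositions, where $\omega_f$ is the modulus of continuity. Their ReLU block has fixed size, with weights depending on $f$ and $r$. Huang, Pang and Ye (2026) reached the same rate with a single ReLU block for all $f$ and $r$.

These blocks are small hand-built computers. They rely on exact identities among their weights, and the loop can amplify an error in a weight exponentially. It is therefore unclear whether their power belongs to composition or to an exceptional choice of weights. This paper shows that for smooth activations no exceptional choice is needed.

For $g:\mathbb R^n\to\mathbb R^n$, let $g^{\circ r}$ be its $r$-th iterate, and set
$$\mathcal E_r(g,f)=\inf_{\mathcal L_1,\mathcal L_2}\big\|\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1-f\big\|_{L^\infty([0,1]^d)},$$
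where $\mathcal L_1:\mathbb R^d\to\mathbb R^n$ and $\mathcal L_2:\mathbb R^n\to\mathbb R$ are affine. We call $g$ *universal* if there is a constant $C$ such that
$$\mathcal E_r(g,f)\le C\,\omega_f\big((\log r)^{-1/d}\big)\qquad\text{for all }f\in C([0,1]^d)\text{ and }r\ge2. \tag{1}$$
A vector field is *universal* if (1) holds with $g^{\circ r}$ replaced by its flow at some time $T\in[0,r]$.

Call $\sigma$ *sigmoidal* if it is smooth, all its derivatives of positive order are integrable, and $\int\sigma'\ne0$. Examples are tanh, the logistic function, erf and arctan. Let $w_i,v_i\in\mathbb R^n$ and $c_i\in\mathbb R$ be independent standard Gaussians, and consider the one-hidden-layer network
$$G(z)=\gamma\sqrt{\frac{\beta}{N}}\sum_{i=1}^N v_i\big(\sigma(w_i\cdot z+\beta c_i)-\sigma(\beta c_i)\big). \tag{2}$$
Here $\beta$ is the spread of the biases. The output bias makes $G(0)=0$, and the normalization makes a typical Jacobian entry of order $\gamma$.

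**Theorem 1.1.** *Let $\sigma$ be sigmoidal, $n\ge d+7$, $\gamma>0$ and $\varepsilon>0$. There is $\beta_0$ such that, whenever $\beta\ge\beta_0$ and $N\ge\beta_0\beta$, both of the following hold with probability at least $1-\varepsilon$:*

1. *the residual block $z\mapsto z+G(z)$ is universal;*
2. *the vector field of the autonomous equation $\dot z=G(z)$ is universal.*

The block is drawn before the target and the accuracy are known. Apart from the running time, only the $(d+2)n+1$ coefficients of the two affine maps are adapted. In the terminology of Zhang, Lu and Zhao, the hypothesis space of one random block is already dense. Those authors also argued informally, through Euler discretization, that a fixed-size time-independent vector field should be highly expressive. Part 2 proves this for a random field.

Theorem 1.1 is possible because universality can survive every small perturbation of the block.

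**Theorem 1.2.** *Let $\sigma$ be smooth and not a polynomial on some open interval, and let $n\ge d+7$. For some width $N$, there is a nonempty open set of weights and biases for which the one-hidden-layer $\sigma$-network $\mathbb R^n\to\mathbb R^n$ is universal. The same holds for residual blocks and for vector fields.*

This covers tanh, sigmoid, GELU, SiLU, softplus and ELU. In particular, the weights of the block can be rounded once, to a precision independent of the desired accuracy.

The logarithm in (1) disappears in two settings. Say that $g$ *attains the optimal rate* if $\mathcal E_r(g,f)\le C\omega_f(r^{-1/d})$ for all $f$ and all $r\ge1$.

**Theorem 1.3.** *Let $n\ge d+25$.*

*(a) With probability tending to one as $N\to\infty$, the random block*
$$g(z)=\alpha z+\frac1{\sqrt N}\sum_{i=1}^Nv_i\sin(w_i\cdot z+c_i) \tag{3}$$
*attains the optimal rate for all sufficiently small $\alpha>0$.*

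*(b) Let $\sigma$ be as in Theorem 1.2. Consider stacked blocks $g(s,z)=(g_1(s),g_2(s,z))$ on $\mathbb R\times\mathbb R^{n-1}$, where $g_1,g_2$ are one-hidden-layer $\sigma$-networks. For some width, a nonempty open set of their weights and biases attains the optimal rate.*

*(c) In both cases, for $\|f\|_\infty\le1$, the affine maps can be taken with coefficients at most $e^{Cr}$. Under any such bound, every Lipschitz block has worst-case error at least $cr^{-1/d}$ on $1$-Lipschitz targets bounded by $1$, for all large $r$.*

Thus an untrained block can match the worst-case rate of the hand-built ones. Part (b) also answers the question of Zhang, Lu and Zhao about sigmoid and tanh, with a block independent of $f$ and $r$.

Section 2 discusses earlier work. Section 3 reduces the theorems to four propositions, and Section 4 states what remains open. The proofs are in the appendices.

## 2 Related Work

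### 2.1 Parameter Sharing and Approximation Rates

Abadie, Hutter and Bölcskei (2026) constructed, for each continuous function on an interval, a ReLU recurrence converging to it. Huang, Pang and Ye (2026) obtained sharp rates in all dimensions, valid at every step, with the target stored in one initial bias. Liang and Chen (2026) determined the tradeoff between stored modules and loop calls. For smooth dynamics, Kilian and Siegelmann (1996) built a Turing-universal sigmoidal network, and Bournez and Pouly (2020) built a universal polynomial ODE.

All these systems are specially designed. We know of no earlier result giving an open set of universal blocks, or a universal random block of fixed size. Unlike Huang, Pang and Ye, we let the affine maps depend on $r$.

### 2.2 Random and Frozen Weights

Random feature models and reservoirs approximate by letting the width grow with the accuracy (Gonon, Grigoryeva and Ortega, 2023). Other frozen systems receive a target-dependent control, word or prompt while they run (Cuchiero, Larsson and Teichmann, 2020; Cai, 2024; Petrov et al., 2024). In our theorems the width is fixed and nothing is supplied after time zero.

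### 2.3 Ideas from Dynamical Systems

Bonatti and Díaz (2003) and Turaev (2015) found diffeomorphisms whose renormalized iterates approximate arbitrary dynamics. Their examples are Baire generic in certain open sets, which does not by itself give positive probability in a finite-dimensional family. Their notion uses one change of coordinates on both sides, whereas ours uses two independent affine maps.

Our backward selection of preimages is the covering argument behind blenders (Bonatti and Díaz, 1996; Homburg and Nassiri, 2013). It has been applied to jets by Berger (2016) and to tangent planes by Barrientos and Raibekas (2017). Geometrically growing time intervals obstruct quadratic normal forms in an example of Abbondandolo and Majer (2014), and we use a related effect to compute. Finding a robust local model inside a random field follows the strategy of Nazarov and Sodin (2009) and Enciso, Peralta-Salas and Romaniega (2023).

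## 3 Ideas for Proving Theorems 1.1–1.3

We place the input in a tiny neighborhood of one reference orbit. The orbit is built backward in time, by choosing among preimages. These choices control how the neighborhood is stretched, and suitable stretching turns the curvature of $g$ into multiplication.

**Step 1: Steering the derivative.**

**Definition 3.1.** Let $m\ge3$, and let $g$ map a subset of $\mathbb R^n$ to $\mathbb R^n$. We say that $g$ *admits the moves* $\mathcal M\subset GL_m(\mathbb R)$ if there are a constant $C_0$ and a nonempty family of affine maps $\chi:\mathbb R^m\to\mathbb R^n$, called *charts*, with two properties.

- The linear part of each chart has all singular values in $[1/2,2]$.
- For every chart $\chi$ and every $M\in\mathcal M$, there is a chart $\chi'$ such that
$$g(\chi'(y))=\chi\big(M(y+Q(y)+E(y))\big)\qquad\text{for }|y|\le1/C_0. \tag{4}$$
Here $Q$ is homogeneous quadratic, $|Q(y)|\le C_0|y|^2$, $|E(y)|\le C_0|y|^3$, and the last coordinate of $Q(e_1)$ is at least $1/2$.

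We call $g$ *steerable* if, for some $\lambda>1$ and $\Lambda>\lambda^2$, the set $\mathcal M$ can be taken to contain a neighborhood of $\lambda I$ and the matrix
$$D=\operatorname{diag}(\lambda,\Lambda,\dots,\Lambda).$$
We call $g$ *neutrally steerable* if $\mathcal M$ can be taken to be a neighborhood of $I$. Such a map is steerable with $\lambda$ near $1$, and it also admits the move $\lambda^{-1}I$.

**Proposition 3.2.** *Let $m\ge3$.*

*(a) There are a smooth $g_0:\mathbb R^m\to\mathbb R^m$ with $g_0(0)=0$, and finitely many closed balls $B_j$ whose concentric triples $3B_j$ are disjoint, with the following properties. On each $3B_j$, the map $g_0$ agrees with an orientation-preserving diffeomorphism of $\mathbb R^m$. Every $C^3$ map on $\bigcup B_j$ that is sufficiently $C^2$-close to $g_0$ is steerable.*

*(b) There is a smooth stacked map on $[-1,1]\times\{z\in\mathbb R^m:|z|\le1\}$ such that every sufficiently $C^2$-close stacked $C^3$ map is neutrally steerable.*

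*(c) Let $n=m$. With probability tending to one, the map (3) is neutrally steerable for all sufficiently small $\alpha>0$, with $|\chi'(0)|\le C(1+|\chi(0)|)$.*

**Step 2: Running a program along an orbit.**

A *program* on $k$ registers is a sequence of $L$ gates. Each gate overwrites one coordinate of $u\in\mathbb R^k$ by a polynomial in $u$ of degree at most two. A program comes with a *height* $H\ge\max\{L,2\}$ that bounds all coefficients. A *run* executes the gates in order, adding an arbitrary vector of norm at most $1/H$ after each gate. An input is *safe* if all runs from it stay in the ball of radius $H$.

**Proposition 3.3.** *Let $g$ be steerable, with $m=k+3$. There is $C$ such that, for every program and every $r\ge C^L\log H$, there are affine maps $\iota:\mathbb R^k\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^k$ with the following properties.*

1. *For every safe $u$, the point $\pi(g^{\circ r}(\iota(u)))$ is the endpoint of a run from $u$.*
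2. *For some $\delta$ with $H^{-C}\le\delta\le H^{-2}$, the map $\pi$ has coefficients $O(1/\delta)$, and all safe $u,u'$ satisfy*
$$\sum_{t=0}^r\big|g^{\circ t}(\iota(u))-g^{\circ t}(\iota(u'))\big|\le\delta^{3/4}. \tag{5}$$

*If $g$ is neutrally steerable, everything except (5) holds for every $r\ge CL\log H$.*

**Step 3: Writing the target as a program.**

**Proposition 3.4.** *Let $f\in C([0,1]^d)$ have minimum $0$ and maximum $1$, and let $p\ge2$ be an integer. For each row below there is a program for which every $(x,0)$ with $x\in[0,1]^d$ is safe, and every run from it ends with the last register within the stated error of $f(x)$.*

| | Registers | Length | Height | Error |
|---|---|---|---|---|
| (a) | any $k\ge d+2$ | $O(p^d)$ | $2^{O(p)}$ | $O(\omega_f(1/p))$ |
| (b) | any $k\ge d+20$ | $O(p/\log p)$ | $p^{O(1)}$ | $O(\omega_f(p^{-1/d}))$ |

**Step 4: Finding the model in a random network.**

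**Proposition 3.5.** *Let $h:\mathbb R^n\to\mathbb R^n$ be smooth with $h(0)=0$, let $\Omega$ be a closed ball, and let $\eta>0$. For $G$ as in (2),*
$$\mathbb P\Big(\|G(z+\cdot)-h\|_{C^5(\Omega)}<\eta\text{ for some }z\in\mathbb Z^n\Big)\longrightarrow1$$
*as $\beta\to\infty$ and $N/\beta\to\infty$.*

## 4 Conclusion

The expressive power of a repeated smooth block does not depend on exact weights. It holds on open sets, with high probability at random initialization, and in continuous time. For random sine blocks and for open sets of stacked blocks, it holds at the optimal rate.

These are existence results in exact arithmetic. The widths supplied by the proofs are very large, the map $\mathcal L_1$ needs high precision, and we give no training algorithm. We do not know the optimal rate for a typical fully connected tanh block. The proofs use curvature, so it also remains open whether an open set of ReLU blocks is universal.

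## References

- Abadie, V., Hutter, C., and Bölcskei, H. Recurrent neural networks approximate continuous functions. arXiv:2606.20325, 2026.
- Abbondandolo, A. and Majer, P. Global stable manifolds in holomorphic dynamics under bunching conditions. *IMRN*, 2014.
- Atkinson, G. Recurrence of co-cycles and random walks. *J. London Math. Soc.*, 1976.
- Barrientos, P. G. and Raibekas, A. Robust tangencies of large codimension. arXiv:1707.05638, 2017.
- Bartlett, P., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- Berger, P. Generic family with robustly infinitely many sinks. *Invent. Math.*, 2016.
- Bonatti, C. and Díaz, L. J. Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.*, 1996.
- Bonatti, C. and Díaz, L. J. On maximal transitive sets of generic diffeomorphisms. *Publ. Math. IHÉS*, 2003.
- Bournez, O. and Pouly, A. A universal ordinary differential equation. *Log. Methods Comput. Sci.*, 2020.
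- Cai, Y. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. *ICML*, 2024.
- Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.*, 2020.
- Enciso, A., Peralta-Salas, D., and Romaniega, Á. Beltrami fields exhibit knots and chaos almost surely. *Forum Math. Sigma*, 2023.
- Gonon, L., Grigoryeva, L., and Ortega, J.-P. Approximation bounds for random neural networks and reservoir systems. *Ann. Appl. Probab.*, 2023.
- Hirsch, M. W. *Differential Topology*. Springer, 1976.
- Homburg, A. J. and Nassiri, M. Robust minimality of iterated function systems with two generators. arXiv:1301.0400, 2013.
- Huang, L., Pang, L., and Ye, C. Optimal all-time approximation and width separation in fixed ReLU recurrences. arXiv:2612.30035, 2026.
- Kilian, J. and Siegelmann, H. T. The dynamic universality of sigmoidal neural networks. *Inform. and Comput.*, 1996.
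- Liang, E. and Chen, M. How much can loops replace parameters? Sharp parameter–computation frontiers for looped neural networks. arXiv:2612.29078, 2026.
- Nazarov, F. and Sodin, M. On the number of nodal domains of random spherical harmonics. *Amer. J. Math.*, 2009.
- Petrov, A., Lamb, T. A., Paren, A., Torr, P. H. S., and Bibi, A. Universal in-context approximation by prompting fully recurrent models. *NeurIPS*, 2024.
- Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- Turaev, D. Maps close to identity and universal maps in the Newhouse domain. *Comm. Math. Phys.*, 2015.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- Zhang, S., Lu, J., and Zhao, H. On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*, 2023.

## A Proofs of Theorems 1.1–1.3

The first two theorems follow from an auxiliary theorem, proved in Appendix B.

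**Theorem A.1.** *Let $n\ge d+7$. There are smooth $g_0,F_0:\mathbb R^n\to\mathbb R^n$ vanishing at $0$, a closed ball $\Omega$, and $\eta>0$ with the following property. Every map that is smooth on $\Omega$ and within $\eta$ of $g_0$ in $C^5(\Omega)$ is universal. So is every vector field that is smooth on $\Omega$ and within $\eta$ of $F_0$ in $C^5(\Omega)$.*

### A.1 Notations

Vectors carry the Euclidean norm and matrices the operator norm. Constants may depend on the dimensions and on the block, but never on the target, the program or $r$. We write
$$S(y)=y+y_1^2e_m,\qquad \mathcal P=\{P\in\mathbb R^{m\times m}:\|P-I\|\le1/2\}.$$

We use the inequality $\omega_f(at)\le\lceil a\rceil\omega_f(t)$ freely. Constant targets are trivial, so after changing $\mathcal L_2$ we assume $\min f=0$ and $\max f=1$. Then $\omega_f(t)\ge ct$ for $t\le1$. For bounded $r$, the zero function satisfies all the claimed upper bounds, so we may assume that $r$ is large.

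### A.2 Proofs of Theorems 1.1 and 1.2 with Theorem A.1

Apply Proposition 3.5 to $h=g_0-\mathrm{id}$ and to $h=F_0$. Universality is preserved by translating coordinates. Translating by $z$ turns the residual block into $y\mapsto y+G(z+y)$ and the vector field into $G(z+\cdot)$. Theorem 1.1 follows.

For Theorem 1.2, let $J$ be an open interval on which $\sigma$ is smooth and not a polynomial. For every $j$ there is $c\in J$ with $\sigma^{(j)}(c)\ne0$. For multi-indices with $|\nu|=j$, difference quotients of $\sigma(w\cdot z+c)$ in $w$ at $w=0$ converge in $C^5(\Omega)$ to $\sigma^{(j)}(c)z^\nu$. Polynomials are dense in $C^5(\Omega)$. Hence so are the networks whose preactivations on $\Omega$ lie in $J$ (compare Pinkus, 1999).

Approximate $g_0$, $g_0-\mathrm{id}$ or $F_0$ within $\eta/2$ by such a network. Near this network, the map from weights to $C^5(\Omega)$ is continuous. This gives the required open set. ∎

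### A.3 Proof of Theorem 1.3

The blocks in (a) are neutrally steerable by Proposition 3.2(c). Proposition 3.2(b) and the density argument above give an open set of neutrally steerable stacked networks.

The program of Proposition 3.4(b) has $L\log H=O(p)$. By Proposition 3.3, it runs in exactly $r$ compositions when $p=\lfloor cr\rfloor$ and $c$ is small. This proves (a) and (b).

The readout has coefficients $r^{O(1)}$. The input map constructed in Appendix D has coefficients $O(1+|\chi(0)|)$, where $\chi$ is the chart reached after $r$ moves. This is $e^{O(r)}$ in (a) and $O(1)$ in (b).

For the lower bound, let $g$ be Lipschitz. On the set of affine coefficients bounded by $e^{Cr}$, the map from coefficients to $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1\in C([0,1]^d)$ is $e^{O(r)}$-Lipschitz. Its image is therefore covered by $e^{C'r}$ balls of radius $e^{-r}$.

Take the least $q$ with $2^{q^d}>e^{C'r}$, and divide $[0,1]^d$ into $q^d$ equal cubes. To each set of cubes associate the sum of the distance functions to their complements. These $2^{q^d}$ functions are $1$-Lipschitz and pairwise $1/(2q)$ apart. Two of them have their approximants in the same ball, so one has error at least $1/(4q)-e^{-r}$. Since $q=O(r^{1/d})$, part (c) follows. ∎

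## B Proof of Theorem A.1 with Propositions

### B.1 Maps

Take $g_0$ from Proposition 3.2(a), with $m=n$. Nearby maps are steerable. By Propositions 3.3 and 3.4(a), they reach error $O(\omega_f(1/p))$ for every $r\ge\exp(Cp^d)$. Choosing $p=\lfloor c(\log r)^{1/d}\rfloor$ gives (1).

### B.2 Flows

We realize a steerable map as a smooth quotient of a return map. Let $m=n-2$, and now take $g_0$ and $B_j$ from Proposition 3.2(a) in dimension $m$.

**Step 1: The model field.** Fix distinct $s_j\in(-1/2,1/2)$ and a small $\kappa>0$. On $W=\bigcup_j3B_j\times[-1,1]$ put
$$\Pi_0(z,s)=(g_0(z),\,s_j+\kappa s)\qquad(z\in3B_j).$$
This map preserves orientation and sends the cylinders to disjoint slabs. It extends to an embedding of slightly larger smooth convex bodies.

The disc theorem states that two orientation-preserving embeddings of a finite disjoint union of closed $q$-balls in $\mathbb R^q$, $q\ge2$, differ by a compactly supported isotopy (Hirsch, 1976, Chapter 8). Thus $\Pi_0$ extends to the end map of a compactly supported isotopy of $\mathbb R^{m+1}$. Parametrize it by $\theta\in[0,2\pi]$, stationary near both ends, and let $Y_\theta$ be its velocity field.

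Place a ball containing $W$ and the support of the isotopy in an open half-hyperplane of $\mathbb R^{m+2}$ whose boundary contains $0$. Rotate it about that boundary. On the resulting solid torus, the field $\partial_\theta+Y_\theta$ has return map $\Pi_0$ on $W$. Extend it to a smooth field $F_0$ with $F_0(0)=0$.

Every field sufficiently $C^5$-close to $F_0$ has a return map $\Pi=(\Pi_1,\Pi_2)$ within $\kappa$ of $\Pi_0$ in $C^5(W)$. Its return time is smooth and less than $7$.

**Step 2: A smooth quotient.** Let $\psi(z)$ be a smooth cutoff equal to $1$ on $\bigcup2B_j$ and supported in the interior of $\bigcup3B_j$. For $V:\mathbb R^m\times[-1,1]\to\mathbb R^m$, define
$$\mathcal TV=\psi\cdot\big(\partial_z\Pi_1-(V\circ\Pi)\,\partial_z\Pi_2\big)^{-1}\big((V\circ\Pi)\,\partial_s\Pi_2-\partial_s\Pi_1\big).$$
The derivatives $\partial_s\Pi_1$, $\partial_z\Pi_2$ and $\partial_s\Pi_2$ are $O(\kappa)$ in $C^4$, and $\partial_z\Pi_1$ has bounded inverse. Hence $\mathcal T$ sends the unit ball of $C^{3,1}$ fields supported in $W$ into the ball of radius $O(\kappa)$. That unit ball is convex and compact in $C^0$, where $\mathcal T$ is continuous. Schauder's theorem gives a fixed point $V$.

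The fixed-point equation says that, over $\bigcup2B_j$, the derivative of $\Pi$ sends $(V,1)$ to a multiple of $(V\circ\Pi,1)$. Let $\varpi(z,s)$ be the point at which the integral curve of $(V,1)$ through $(z,s)$ meets $s=0$. Then $\varpi$ is $O(\kappa)$-close in $C^3$ to $(z,s)\mapsto z$.

Put $g(z)=\varpi(\Pi(z,0))$. An integral curve meeting $B_j\times\{0\}$ stays over $2B_j$, so $\Pi$ maps it into an integral curve. Therefore
$$\varpi\circ\Pi=g\circ\varpi\qquad\text{on }\varpi^{-1}\Big(\bigcup B_j\Big).$$
For small $\kappa$, Proposition 3.2(a) shows that $g$ is steerable on $\bigcup B_j$.

**Step 3: A common stopping time and an affine readout.** Apply Proposition 3.3 to $g$ and the program of Proposition 3.4(a), with $H\ge p$. Start the flow at the point $(\iota(x,0),0)$ of the section. This point is affine in $x$. Applying $\pi\circ\varpi$ to its $r$-th return gives the endpoint of a run.

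Consider two inputs. By (5), their returns lie over the same balls. Their differences satisfy
$$|\Delta s_{t+1}|\le|\Delta\varpi_t|+\tfrac12|\Delta s_t|,\qquad \Delta s_0=0.$$
The distances between their returns therefore sum to $O(\delta^{3/4})$, and their $r$-th return times differ by $O(\delta^{3/4})$.

Let $T\le7r$ be the $r$-th return time for $x=0$. At time $T$, all trajectories lie within $O(\delta^{3/4})$ of one point of the section. Near that point, projection to the section along the flow, followed by $\varpi$, has uniformly bounded $C^2$ norm. Replace this map by its first-order Taylor polynomial. After applying $\pi$, the added error is $O(\delta^{3/2}/\delta)=O(1/H)=O(1/p)$. Using $\lfloor r/7\rfloor$ returns in place of $r$ gives (1). ∎

## C Proof of Proposition 3.2

All three parts use one local computation.

**Lemma C.1.** *There is $\eta=\eta(m)>0$ with the following property. Suppose that $P\in\mathcal P$ and*
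$$\|M^{-1}PA-I\|\le\eta. \tag{6}$$
*Let $h$ be $C^3$ near $z'$, with $h(z')=z$. Suppose that the first and second derivatives of $A^{-1}h$ at $z'$ are within $\eta$ of those of $S$ at $0$. Then $P'=M^{-1}P\,Dh(z')$ belongs to $\mathcal P$, and*
$$h(z'+P'^{-1}y)=z+P^{-1}M\big(y+Q(y)+E(y)\big),$$
*with $Q,E$ as in Definition 3.1. The constant $C_0$ depends only on the size of the neighborhood and on a bound for the third derivatives of $A^{-1}h$ there.*

*Proof.* We have $P'=I+O(\eta)$. The map
$$y\mapsto(M^{-1}PA)\,A^{-1}\big(h(z'+P'^{-1}y)-z\big)$$
has linear part $I$ and quadratic part $y_1^2e_m+O(\eta|y|^2)$. Apply Taylor's theorem. ∎

### C.1 Proof of Part (a)

Let $\lambda$ be large, $\Lambda=2\lambda^2$, and $\mathcal M=\lambda\mathcal P\cup\{D\}$. The charts are $y\mapsto z+P^{-1}y$ with $|z|\le1$ and $P\in\mathcal P$. The main point is that $O(\lambda^{m-1})$ branches suffice, while there is room for order $\lambda^m$.

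**Step 1: Counting the branches.** We find $O(\lambda^{m-1})$ matrices $A_j$, with $\det A_j>0$ and $\|A_j^{-1}\|\le3/\lambda$, such that every $(P,M)\in\mathcal P\times\mathcal M$ satisfies (6) with some $A_j$.

For $M=\lambda K$, take $A=\lambda\widetilde P^{-1}\widetilde K$, where $\widetilde P,\widetilde K$ approximate $P,K$ in a fixed fine net of $\mathcal P$. This uses $O(1)$ matrices.

For $M=D$, write $P=\Delta P_0$, where $\Delta=\operatorname{diag}(t,1,\dots,1)$ with $t>0$, and the first row of $P_0$ is a unit vector. Fix a small $\eta'>0$. Partition $\mathcal P$ into classes on which this unit vector varies by at most $\eta'/\lambda$, while $t$ and the other rows vary by at most $\eta'$. The unit sphere has dimension $m-1$, so $O(\lambda^{m-1})$ classes suffice.

Choose a representative $\widetilde P=\widetilde\Delta\widetilde P_0$ of the class of $P$, and take $A=\widetilde P^{-1}D$. Then
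$$D^{-1}PA=\Delta\Big(I+D^{-1}(P_0-\widetilde P_0)\widetilde P_0^{-1}D\Big)\widetilde\Delta^{-1}.$$
Every row of $D^{-1}(P_0-\widetilde P_0)$ has norm at most $\eta'/\lambda^2$, and $\|D\|=2\lambda^2$. Thus $D^{-1}PA=I+O(\eta')$, uniformly in $\lambda$. This gives (6).

**Step 2: Placing the branches.** For large $\lambda$, we can assign to each $A_j$ a ball $B_j$, with center $o_j$ and radius $8/\lambda$, so that the balls $3B_j$ are disjoint and lie in the punctured unit ball. Define
$$g_0(o_j+y)=A_jS(y)\qquad\text{on }3B_j,$$
and extend smoothly with $g_0(0)=0$.

Let $g$ be close to $g_0$ in $C^2$. Given $z$, $P$ and $M$, choose $A_j$ satisfying (6). The map
$$y\mapsto S^{-1}\Big(A_j^{-1}\big(z-(g-g_0)(o_j+y)\big)\Big)$$
sends the ball of radius $7/\lambda$ into itself. By Brouwer's theorem it has a fixed point $y$, and $z'=o_j+y$ satisfies $g(z')=z$.

The first two derivatives of $A_j^{-1}g$ at $z'$ differ from those of $S$ at $0$ by $O(1/\lambda+\|g-g_0\|_{C^2})$. Lemma C.1 applies on the ball of radius $1/\lambda$ about $z'$, with uniform constants. ∎

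### C.2 Proof of Part (b)

Take $\mathcal M=\mathcal P$. By compactness, there is a finite set $\mathcal A$ of matrices, with $\|A^{-1}\|\le3$, that provides (6) for all $P,M\in\mathcal P$.

List all pairs $(A_j,z_j)$ with $A_j\in\mathcal A$ and $z_j$ in a fine net of the unit ball. Choose disjoint closed intervals $I_j\subset[-1,1]$. On $I_j$, let the first component of the model map $I_j$ affinely onto $[-2,2]$, and let the second component be $z_j+A_jS(z)$. Extend both smoothly, keeping the stacked form.

The charts are $y\mapsto(s,z+P^{-1}y)$ with $|s|,|z|\le1$ and $P\in\mathcal P$. Let $(g_1,g_2)$ be close to the model. Given a chart and a move, choose $j$ so that (6) holds and $z_j$ is close to $z$. The intermediate value theorem gives $s'\in I_j$ with $g_1(s')=s$. The fixed-point argument of part (a) gives $z'$ near $0$ with $g_2(s',z')=z$. Apply Lemma C.1 to $g_2(s',\cdot)$. ∎

### C.3 Proof of Part (c)

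Keep $\mathcal M$ and $\mathcal A$ from part (b). For a phase vector $\theta\in(\mathbb R/2\pi\mathbb Z)^N$, put
$$G_\theta(y)=N^{-1/2}\sum_{i=1}^Nv_i\sin(w_i\cdot y+\theta_i).$$
Condition on the sequence $(w_i,v_i)$ and take $\theta$ uniform. The first two derivatives of $G_\theta$ at $0$ form a normalized sum of the independent centered vectors
$$\big(v_i\otimes w_i\cos\theta_i,\ -v_i\otimes w_i\otimes w_i\sin\theta_i\big).$$
By the strong law and Lyapunov's central limit theorem, for almost every sequence this sum converges in law to a nondegenerate Gaussian on the space of first and symmetric second derivatives. Thus, for all large $N$, each $A\in\mathcal A$ has a phase $\theta_A$ for which the first two derivatives of $A^{-1}G_{\theta_A}$ at $0$ are within $\eta/2$ of those of $S$. Fix such an $N$.

By continuity and the inverse function theorem, there are $\rho,\rho'>0$ such that the following holds for all small $\alpha$ and all $\theta$ near $\theta_A$. The map $y\mapsto\alpha y+G_\theta(y)$ satisfies the derivative hypothesis of Lemma C.1 throughout $|y|\le\rho$. Its image of that ball contains the ball of radius $\rho'$ about $G_{\theta_A}(0)$.

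Almost surely the $w_i$ are linearly independent over $\mathbb Q$. By Kronecker's theorem and compactness of the torus, there is $R$ such that, for each $A$, every ball of radius $R$ contains a point $o$ whose phase $\theta=(w_i\cdot o+c_i)_i$ lies in the chosen neighborhood of $\theta_A$.

Use all charts $y\mapsto z+P^{-1}y$ with $z\in\mathbb R^m$ and $P\in\mathcal P$. Given a chart and a move, select $A$ satisfying (6). Then select such a point $o$ within $R$ of $(z-G_{\theta_A}(0))/\alpha$. We have
$$g(o+y)=\alpha o+\alpha y+G_\theta(y),\qquad|z-\alpha o-G_{\theta_A}(0)|\le\alpha R.$$
If $\alpha R<\rho'$, some $z'=o+y$ with $|y|\le\rho$ satisfies $g(z')=z$, and $|z'|\le C(1+|z|)$. The third derivatives of $g$ are bounded on $\mathbb R^m$, so Lemma C.1 completes the proof. ∎

## D Proof of Proposition 3.3

A *frame* is a pair $(\chi,T)$ consisting of a chart and an invertible matrix. It assigns coordinates $u$ to the point $\chi(Tu)$. Making the move $M$ means stepping backward in time, from $(\chi,T)$ to $(\chi',T')$ with $T'=M^{-1}T$.

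By (4), the map $g$, read from the new frame to the old one, is
$$u\mapsto u+T'^{-1}Q(T'u)+T'^{-1}E(T'u). \tag{7}$$
It differs from the identity by $O(\nu(T')|u|^2)$, where
$$\nu(T)=\|T\|^2\|T^{-1}\|.$$

**Lemma D.1.** *Let $\varepsilon$ be sufficiently small, $\delta\le\varepsilon^8$, and $R=\varepsilon^{-1/20}$. Let $F$ be either $S$ or a matrix with $\det F>0$ and $\|F^{\pm1}\|\le1/\varepsilon$.*

*From any frame $(\chi,\delta I)$, some $\ell=O(\log(1/\delta))$ moves lead to a frame $(\chi',\delta\lambda^{-\ell}I)$ such that $g^{\circ\ell}$, read in these frames, is within $\sqrt\varepsilon$ of $F$ on $|u|\le R$. At $i$ steps before the end, these orbits lie within $\delta\lambda^{-i}\varepsilon^{-3/2}$ of the center of the current chart.*

### D.1 Proof of Proposition 3.3 with Lemma D.1

Use the middle $k+1$ coordinates of $\mathbb R^m$ for the registers and the constant $1$. Diagonalize the polynomial of a gate as $\sum_{j\le k+1}\pm\phi_j^2$, where the $\phi_j$ are linear forms in these coordinates with coefficients $O(H)$.

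For each $j$, apply a linear map that loads $\phi_j$ into the first coordinate and multiplies the last coordinate by $0$ if $j=1$, and by $\pm1$ otherwise. Then apply $S$. Choose the signs so that the last coordinate holds the partial sum times the sign of its latest term. A final linear map copies the result into the required register and clears the first coordinate.

Each of these linear maps ignores the old first coordinate, so it is singular. It therefore has a singular value decomposition $U\Sigma V$ with $U,V\in SO(m)$. Replace $\Sigma$ by $\Sigma+\varepsilon I$. With $\varepsilon=H^{-C_1}$ and $C_1$ large, each gate has become $O(1)$ maps allowed in Lemma D.1.

Start from a fixed chart and the frame $(\chi,\delta I)$ with $\delta=\varepsilon^8$. Apply the lemma to all these maps, from the last to the first. After a total of $t$ moves the scale is $\delta\lambda^{-t}$, so the next application takes $O(t+\log H)$ moves. The total is at most $C^L\log H$.

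Pad to exactly $r$ moves with $\lambda I$. By (7), this adds total error $O(\delta R^2)$. Let $\iota$ write the input and the constant in the frame reached last. Let $\pi$ read the registers in the starting frame, using a left inverse of $\chi$.

We argue by induction over the gates. As long as the register values form a run from a safe input, they are bounded by $H$. All values within the next gate are then $H^{O(1)}\le R$. The constant has drifted by $O(L\sqrt\varepsilon)$, and the gate is executed with error $H^{O(1)}\sqrt\varepsilon\le1/H$. The implied exponents do not depend on $C_1$. This proves assertion 1. The sum in (5) is $O(\delta\varepsilon^{-3/2})\le\delta^{3/4}$, which proves assertion 2.

If $g$ is neutrally steerable, follow each application of the lemma by equally many moves $\lambda^{-1}I$. They restore the scale $\delta$ and add error $O(\delta R^2)$. Each gate now takes $O(\log H)$ moves. ∎

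### D.2 Proof of Lemma D.1

**The linear case.** Changing the frame from $(\chi,\delta I)$ to $(\chi,\delta F)$ accounts for $F$ exactly and takes no moves.

By the singular value decomposition, $F=K_\ell\cdots K_1$ with $\ell=O(\log(1/\varepsilon))$ and every $\lambda K_i$ an allowed move. We can arrange that the partial products $K_i\cdots K_1$ and their inverses have norm at most $1/\varepsilon$.

Make the moves $\lambda K_\ell,\dots,\lambda K_1$. After $i$ moves,
$$T=\delta\lambda^{-i}K_{\ell-i}\cdots K_1,\qquad \nu(T)\le\delta\lambda^{-i}\varepsilon^{-3}.$$
The total error, including the final multiplication by $F$, is $O(\delta\varepsilon^{-4}R^2)\le\sqrt\varepsilon$.

**The case $F=S$.** All frames will be diagonal. Their first entry will be the largest, and each move will divide it by $\lambda$.

**Step 1: Singling out the last coordinate.** Use $O(\log(1/\varepsilon))$ diagonal moves near $\lambda I$ to reach
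$$T=\operatorname{diag}(a,\dots,a,\varepsilon a).$$
The values $\nu(T)$ along the way sum to $O(\delta/\varepsilon)$.

**Step 2: Accumulating the square.** We now use only the moves $D$ and $\lambda I$. The frames keep the form
$$T=\operatorname{diag}(a,\,b/\varepsilon,\dots,b/\varepsilon,\,b),\qquad b/\varepsilon\le a.$$
Put $s=a^2/b$ and $\kappa=\Lambda/\lambda^2>1$. The move $D$ multiplies $s$ by $\kappa$, and the move $\lambda I$ divides $s$ by $\lambda$.

With $a,b,s$ referring to the new frame, the map (7) is
$$u\mapsto u+qs\,u_1^2e_m+O\big((a/\varepsilon+\varepsilon s+as)(1+|u|)^3\big),\qquad\tfrac12\le q\le C_0. \tag{8}$$
Indeed, $Q(Tu)-Q(au_1e_1)=O(ab|u|^2/\varepsilon)$ and $\|T^{-1}\|=1/b$. The first coordinate of $T^{-1}Q(au_1e_1)$ is $O(au_1^2)$, and its middle coordinates are $O(\varepsilon su_1^2)$. The cubic remainder is $O(as|u|^3)$.

We cannot prescribe $q$, but we know it once the move has been made. Let $\rho$ be $1$ minus the sum of the numbers $qs$ collected so far. Fix $\theta>0$ with $C_0\kappa\theta\le1-1/\lambda$, and use the rule
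$$\text{make the move }D\text{ if }s\le\theta\rho,\qquad\text{and the move }\lambda I\text{ otherwise.}$$

Initially $\rho=1$ and $s=a/\varepsilon\le\theta$. Suppose that $s\le\kappa\lambda\theta\rho$ before a move. In either case the new values satisfy
$$s'\le\kappa\theta\rho,\qquad\rho'=\rho-qs'\ge\rho/\lambda.$$
Hence $\rho>0$ and $s\le\kappa\lambda\theta\rho$ hold throughout.

The move $D$ multiplies $s/\rho$ by at least $\kappa$, while the other move leaves $s/\rho\ge\theta/\lambda$. So after $O(\log(1/\delta))$ moves, the inequality $s/\rho\ge\theta/\lambda$ holds permanently. From then on,
$$\rho=\rho'+qs'\ge\Big(1+\frac{\theta}{2\lambda}\Big)\rho'.$$
Stop when $\rho\le\varepsilon$, which takes $O(\log(1/\varepsilon))$ further moves. At that point $s=O(\varepsilon)$.

We have $\sum s\le2\sum qs\le2$ and $\sum a=O(\delta)$. The error coefficients in (8) therefore sum to $O(\varepsilon)$.

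**Step 3: Returning to a scalar frame.** Let $T$ be the current matrix, so that $\nu(T)=s=O(\varepsilon)$. For a suitable $j=O(\log(a/b))=O(\log(1/\delta))$, the matrix $\lambda(T/a)^{1/j}$ is an allowed move. Make it $j$ times. The resulting matrices are
$$a\lambda^{-i}(T/a)^{1-i/j},\qquad1\le i\le j.$$
The last is scalar. Their values of $\nu$ are at most $\lambda^{-i}s$, and so sum to $O(\varepsilon)$.

**Step 4: Adding the errors.** The maps $u\mapsto u+qs\,u_1^2e_m$ commute, and their composition is $u\mapsto u+(1-\rho)u_1^2e_m$. Every partial composition is $O(R)$-Lipschitz on $|u_1|\le2R$.

By induction along the orbit, $|u_1|\le2R$ and $|u|=O(R^2)$ at all times, and the total error is $O(\varepsilon R^7)\le\sqrt\varepsilon$.

In both cases, $|Tu|=O(\delta\lambda^{-i}R^2/\varepsilon)$ after $i$ moves. This justifies each use of (4) and proves the last assertion of the lemma. ∎

## E Proof of Proposition 3.4

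### E.1 Proof of Part (a)

By Jackson's theorem, there is a polynomial of degree at most $p$ in each variable within $O(\omega_f(1/p))$ of $f$. It is bounded on the cube, so its coefficients are at most $2^{O(p)}$.

For each monomial in $x_2,\dots,x_d$, evaluate its coefficient polynomial in $x_1$ by Horner's rule in one working register. Multiply by the monomial, one factor at a time, and add the result to the output register. This takes $O(p^d)$ gates.

The input registers drift by at most $L/H$, and the working register is reset every $O(p)$ gates. All values are therefore at most $2^{O(p)}$, and the noise changes the output by at most $2^{O(p)}/H$. Take $H=2^{Cp}$ with $C$ large. ∎

### E.2 Proof of Part (b)

We pack about $\log p$ bits into each coefficient. Bit extraction goes back to Bartlett, Maiorov and Meir (1998), and the gain of a logarithm by grouping cells appears in Yarotsky (2017).

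**Step 1: Reduction to binary tables.** Let $\varphi(y)=\prod_i(1-|y_i|)_+$ and $\omega_j=\omega_f(2^{-j})$. Starting from $f_{-1}=0$, define
$$f_j=f_{j-1}+\omega_j\sum_{\mathbf k\in\{0,\dots,2^j\}^d}c_{j,\mathbf k}\,\varphi(2^jx-\mathbf k),\qquad c_{j,\mathbf k}=\Big\lfloor\frac{(f-f_{j-1})(2^{-j}\mathbf k)}{\omega_j}\Big\rfloor.$$
The function $f_j$ is multilinear on each grid cell and within $\omega_j$ of $f$ at the nodes. Hence $\|f-f_j\|_\infty=O(\omega_j)$. Since $\omega_{j-1}\le2\omega_j$ and $\omega_0\ge c$, the integers $c_{j,\mathbf k}$ are bounded. Stop at the largest $J$ with $2^{Jd}\le p$.

Split each level according to the value of $c_{j,\mathbf k}$ and the parity $e\in\{0,1\}^d$ of $\mathbf k$. Put
$$\tau(t)=1-|2t-1|,\qquad t_i=\frac{2^jx_i-e_i+1}{2^{j+2}}\in[0,1].$$
Each level is then a combination, with bounded coefficients, of $O(1)$ functions
$$\Phi(t)=c(t)\prod_{i=1}^d\tau^{\circ(j+2)}(t_i),$$
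where $c(t)\in\{0,1\}$ is constant on the cubes of side $2^{-j-1}$.

Such a cube is identified by the $d(j+1)$ bits recording whether $\tau^{\circ l}(t_i)>1/2$, for $0\le l\le j$. Use $\min\{d(j+1),\lceil\log_2\log_2p\rceil\}$ of these bits as the digits of an offset $o<B$. Use the others as the digits of an index $a<A$. Then $B\le2\log_2p$ and $A=O(1+2^{jd}/\log p)$.

Write the table as $c_{a,o}$ and set
$$y_a=\sum_{o<B}2c_{a,o}3^{-o-1}\in[0,1].$$
The discrete Fourier transform gives a polynomial $P$ of degree less than $A$, with coefficients of modulus at most $1$, such that $P(e^{2\pi\mathrm ia/A})=y_a$.

**Step 2: Evaluating $\Phi$.** For now, allow absolute values as operations. These give $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. A complex number occupies two registers.

1. Iterate $\tau$ on each coordinate in turn, and compute each bit from the current iterate $t$ as $b=\operatorname{clip}(\frac12+p^3(t-\frac12))$. Along the way, accumulate the offset $o$, the product of tents in $\Phi$, and
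$$\zeta=\prod_l\big(1-b_l+b_le^{2\pi\mathrm i2^l/A}\big),$$
where the $b_l$ are the index bits. We have $|\zeta|\le1$ even if some bits are fractional.
2. Compute $y=\operatorname{clip}(\operatorname{Re}P(\zeta))$ by Horner's rule.
3. Start with $c=0$. For $l=0,\dots,B-1$, perform
$$b\leftarrow\operatorname{clip}(3y-1),\quad c\leftarrow\operatorname{clip}\big(c+b\operatorname{clip}(1-|o-l|)\big),\quad y\leftarrow\operatorname{clip}(3y-2b).$$
Multiply $c$ by the product of tents.

If all bits in stage 1 are exact, the result is $\Phi(t)$. Otherwise some $\tau^{\circ l}(t_i)$ with $l\le j$ is within $p^{-3}$ of $1/2$. Since $\tau^{\circ2}(1/2)=0$, the product of tents is then at most $2^{j+2}p^{-3}\le4p^{-2}$. As $c\in[0,1]$, the error is at most $4p^{-2}$ in every case.

Evaluate the $O(\log p)$ functions $\Phi$ one after another, reusing the working registers, and add them to the output with their coefficients.

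**Step 3: Stability.** Suppose each operation has error at most $\epsilon$, where $\epsilon$ is a sufficiently high power of $1/p$.

Stage 1 has $O(\log p)$ rounds. Each bit magnifies the error of its iterate by $p^3$, but the bits do not feed back into the iterates. The errors already present in the iterates and the accumulated products grow by bounded factors per round. Stage 1 therefore amplifies errors by $p^{O(1)}$.

In stage 2, the perturbed $\zeta$ satisfies $|\zeta|\le1+1/A$, so Horner's rule amplifies errors by $A^{O(1)}$. Stage 3 has $O(\log p)$ rounds, each with a bounded Lipschitz constant. Errors in the input and output registers only add up. Hence all values are $p^{O(1)}$, and the total effect of the noise is $p^{O(1)}\epsilon\le1/p$.

**Step 4: Removing absolute values.** Suppose $|t|\le R=p^{O(1)}$. Start from $s=t/(2R)$ and iterate $s\leftarrow(3s-s^3)/2$, using two gates per iteration. This odd map sends $[-1.1,1.1]$ into $[-1,1]$. It multiplies $s\in[0,1/2]$ by at least $11/8$, and it multiplies the distance from $s\in[1/2,1.1]$ to $1$ by at most $5/8$.

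Perform $O(\log(R/\epsilon))$ iterations, with noise at most a sufficiently high power of $\epsilon/R$. If $|t|\ge\epsilon/4$, then $s$ ends within $\epsilon/(2R)$ of the sign of $t$. If $|t|<\epsilon/4$, then $|s|\le1.1$. In both cases the computed product $ts$ is within $\epsilon$ of $|t|$.

Thus each absolute value costs $O(\log p)$ gates, and a height $p^{O(1)}$ suffices. Fewer than twenty registers are needed besides the input. The total length is
$$\sum_{j\le J}O\Big(\frac{2^{jd}}{\log p}+\log^2p\Big)=O\Big(\frac p{\log p}\Big).$$
The total error is $O(\omega_J+1/p)=O(\omega_f(p^{-1/d}))$. ∎

## F Proof of Proposition 3.5

**Step 1: A Gaussian limit.** Put $\Delta_z(w,c)=\sigma(w\cdot z+c)-\sigma(c)$. All derivatives of $\sigma$ of positive order lie in $L^1\cap L^\infty$, and
$$\|\Delta_z(w,\cdot)\|_{L^q}\le|w\cdot z|\,\|\sigma'\|_{L^q}.$$
The density of $\beta c_i$, multiplied by $\beta$, increases to $(2\pi)^{-1/2}$. The coordinates of $G$ are uncorrelated, and the covariance of each converges to
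$$\frac{\gamma^2}{\sqrt{2\pi}}\,\mathbb E_w\int\Delta_z\Delta_{z'}\,dc=\int(e^{\mathrm i\xi\cdot z}-1)(e^{-\mathrm i\xi\cdot z'}-1)\,d\mu(\xi).$$
By Plancherel's theorem, $\mu$ is a constant multiple of the mixture of the laws $\mathcal N(0,s^2I)$ with weight $|\widehat{\sigma'}(s)|^2s^{-2}\,ds$. It has a positive density and finite moments of all orders at least two. Its total mass is infinite because $\widehat{\sigma'}(0)\ne0$.

The fourth moments of the summands of $G(z)$ add up to $O(\beta/N)$, so Lyapunov's theorem gives Gaussian finite-dimensional limits. The second moments of all derivatives of $G$ are locally bounded, uniformly in $\beta$ and $N$. Sobolev embedding then gives tightness in $C^\infty_{\rm loc}$.

Thus $G$ converges in law to a smooth Gaussian field $X$ with stationary increments and $X(0)=0$. The bound $\|\Delta_z\|_{L^2}^2\le\|\Delta_z\|_{L^1}\|\Delta_z\|_{L^\infty}$ gives
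$$\mathbb E|X(z)|^2\le C|z|. \tag{9}$$

The event in the proposition is open in $C^\infty_{\rm loc}$. By the portmanteau theorem, it suffices to prove that almost surely
$$\Theta:=\liminf_{z\in\mathbb Z^n,\ |z|\to\infty}\|X(z+\cdot)-h\|_{C^5(\Omega)}=0.$$

**Step 2: A zero–one law.** Let $\mathcal H$ be the real Hilbert space of $a\in L^2(\mu;\mathbb C^n)$ with $a(-\xi)=\overline{a(\xi)}$, and put
$$h_a(z)=\int(e^{\mathrm i\xi\cdot z}-1)\,a(\xi)\,d\mu(\xi).$$
Consider the $a$ that have compact support in $\mathbb R^n\setminus\{0\}$ and satisfy $\int a\,d\mu=0$. Because $\mu$ has infinite mass, integration is an unbounded functional in each coordinate, so these $a$ are dense in $\mathcal H$. Choose an orthonormal basis $(a_j)$ among them.

We may realize $X$ as $\sum_j\zeta_jh_{a_j}$, with independent standard Gaussians $\zeta_j$. The series converges almost surely in every local Sobolev space. By the Riemann–Lebesgue lemma, each $h_{a_j}$ tends to zero at infinity together with all its derivatives. So $\Theta$ does not depend on any finite set of the $\zeta_j$. By Kolmogorov's zero–one law, $\Theta$ is almost surely a constant in $[0,\infty]$.

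**Step 3: Positive probability of the pattern.** Since $\mu$ has a positive density, the functions $h_a$ approximate all vector multiples of $\cos(\xi\cdot z)-1$ and $\sin(\xi\cdot z)$ in $C^5(\Omega)$. They therefore approximate $h$, because $h(0)=0$. The same is true of finite combinations of the $h_{a_j}$.

A sufficiently late tail of the series is small with positive probability, and it is independent of the earlier terms. Hence, for every $\eta>0$,
$$\mathbb P\big(\|X-h\|_{C^5(\Omega)}<\eta\big)>0. \tag{10}$$

**Step 4: Recurrence.** We use a counting argument familiar from the recurrence of cocycles (compare Atkinson, 1976). Call $z\in\mathbb Z^n$ *good* if
$$\|X(z+\cdot)-X(z)-h\|_{C^5(\Omega)}<\eta.$$
Call a good $z$ *$\ell$-isolated* if at most $\ell$ good points $z'$ satisfy $|X(z')-X(z)|\le\eta$.

Suppose that $\Theta>2\eta$. Then almost surely only finitely many good $z'$ have $|X(z')|\le\eta$. By (10), for some $\ell$ the origin is $\ell$-isolated with probability $p_0>0$. The increments are stationary, so every lattice point is $\ell$-isolated with probability $p_0$.

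A set of diameter $\eta$ contains the values of at most $\ell$ such points. Consequently at most $O(R^{3n/4})$ of them have $|X(z)|\le R^{3/4}$. Counting in the box $[-R,R]^n$ and using (9) with Chebyshev's inequality, we get
$$p_0R^n\le O(R^{3n/4})+O(R^{n-1/2}).$$
This is impossible for large $R$. Hence $\Theta\le2\eta$ for every $\eta>0$, and so $\Theta=0$. ∎
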